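# Normalized Iterative Hard Thresholding: A Sharp Recovery Condition That Allows Unbounded Condition Numbers

Claude

*Autonomous unpublished manuscript*

*Abstract*—The recovery theorem of Blumensath and Davies for normalized Iterative Hard Thresholding requires the restricted singular values of the measurement matrix to satisfy $\beta_{2K}^2(\alpha_{2K}^{-2}-\beta_{2K}^{-2})<1/4$. We show that, if the line search tries about $\log_2K$ further step sizes, it suffices that $\beta_{2}^2(\alpha_{2K}^{-2}-\beta_{2K}^{-2})<2$. The leading factor now involves only pairs of columns, so $\beta_{2K}/\alpha_{2K}$ can be arbitrarily large. Neither a fixed step size nor the original line search has this property. A second variant works under the same condition, at a linear rate that depends on these three constants alone. We prove that the number 2 cannot be increased by any step-size rule that starts with the normalized step and never increases the cost. For a range of parameters, our noise constant is optimal in the same sense. As the coherence tends to zero, the condition admits every $\delta_{2K}<(\sqrt5-1)/2$.

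*Index Terms*—Compressed sensing, iterative hard thresholding, line search, restricted isometry property, sparse inverse problems.

## I. INTRODUCTION

Many signals can be estimated from few linear measurements because they are close to sparse vectors. We observe

$$\mathbf y=\mathbf{\Phi x}+\mathbf e, \tag{1}$$

where $\mathbf\Phi\in\mathbb R^{M\times N}$, $M<N$, and $\mathbf e$ is noise. If $\mathbf x$ is close to a vector with $K$ nonzero entries, a natural estimate is the solution of

$$\min_{\|\mathbf z\|_0\le K}f(\mathbf z),\qquad f(\mathbf z)=\|\mathbf y-\mathbf{\Phi z}\|^2. \tag{2}$$

Unmarked norms are Euclidean.

Problem (2) is hard in general. Iterative Hard Thresholding (IHT) [2] attacks it by alternating a gradient step with the selection of the $K$ largest entries. Blumensath and Davies [1] added an adaptive step size, which makes the method independent of the scaling of $\mathbf\Phi$ and prevents the cost from increasing. They proved that this normalized algorithm recovers $\mathbf x$ if all submatrices with $2K$ columns are very well conditioned. They also noted that other step-size strategies are possible.

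This paper determines how much such strategies can achieve. We give a recovery condition that can hold when the submatrices are arbitrarily badly conditioned, two variants of the normalized algorithm that succeed under it, and counterexamples showing that it is sharp. The analysis also improves the guarantee for the algorithm of [1] as it stands.

## II. NORMALIZED ITERATIVE HARD THRESHOLDING

Let $H_K$ keep $K$ entries of largest magnitude and set the others to zero. We write $\mathbf v_T$ for the restriction of $\mathbf v$ to an index set $T$, padded with zeros where needed. Let $\mathbf z=\mathbf x^n$ be the current $K$-sparse estimate and put $\mathbf g=\mathbf\Phi^T(\mathbf y-\mathbf{\Phi z})$. A step size $\mu$ gives the *proposal*

$$\tilde{\mathbf z}=H_K(\mathbf z+\mu\mathbf g),\qquad \mathbf d=\tilde{\mathbf z}-\mathbf z. \tag{3}$$

Fix $0<c<1$ and $\kappa>1/(1-c)$. Let $\Lambda$ be the support of $\mathbf z$, or that of $H_K(\mathbf g)$ if $\mathbf z=\mathbf 0$. The *normalized step* of [1] is as follows.

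- Set $\mu=\|\mathbf g_\Lambda\|^2/\|\mathbf{\Phi g}_\Lambda\|^2$.
- If the proposal has support $\Lambda$, accept it.
- Otherwise, divide $\mu$ by $\kappa(1-c)$ as often as needed to obtain $\mu\|\mathbf{\Phi d}\|^2\le(1-c)\|\mathbf d\|^2$, and accept the resulting proposal.

If $\mathbf g_\Lambda=\mathbf 0\ne\mathbf g$, we use $H_K(\mathbf g)$ in place of $\mathbf g_\Lambda$ in the first line. If $\mathbf g=\mathbf 0$, then $\mathbf z$ is optimal and is kept. We refer to the repetition of this step as NIHT.

### A. Conditions on $\mathbf\Phi$

Let $\alpha_s$ and $\beta_s$ be the best constants in

$$\alpha_s\|\mathbf v\|\le\|\mathbf{\Phi v}\|\le\beta_s\|\mathbf v\|,\qquad\|\mathbf v\|_0\le s.$$

We abbreviate $\alpha=\alpha_{2K}$ and $\beta=\beta_{2K}$, and assume $\alpha>0$. Define the scale-invariant quantities

$$\rho=\frac{\beta^2}{\alpha^2},\qquad\Theta_l=\beta_{2l}^2\left(\frac1{\alpha^2}-\frac1{\beta^2}\right),\quad1\le l\le K. \tag{4}$$

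Then $\Theta_1\le\dots\le\Theta_K=\rho-1$. The symmetric restricted isometry constant is $\delta_s=\max\{1-\alpha_s^2,\beta_s^2-1\}$.

Unlike $\alpha$ and $\beta$, the constant $\beta_2$ is easy to compute. For unit norm columns, $\beta_2^2$ equals one plus the coherence.

### B. Signal Recovery Guarantee

Let $\mathbf x^K$ be a best $K$-term approximation of $\mathbf x$, and put

$$\tilde\epsilon_K=\|\mathbf x-\mathbf x^K\|+\frac{\|\mathbf x-\mathbf x^K\|_1}{\sqrt K}+\frac{\|\mathbf e\|}{\beta}.$$

*Theorem 1 ([1, Sec. III-B]):* Run NIHT from zero. Put $\gamma_{2K}=\rho-1$ if the step size is never shrunk, and $\gamma_{2K}=\max\{\rho-1,\,1-1/(\kappa\rho)\}$ otherwise. If $\gamma_{2K}<1/4$, the error falls to a constant multiple of $\tilde\epsilon_K$. If $\gamma_{2K}<1/8$, then $\|\mathbf x-\mathbf x^n\|\le2^{-n}\|\mathbf x^K\|+8\tilde\epsilon_K$.

### C. Discussion of Other Results

Theorem 1 needs $\Theta_K<1/4$, which is $\delta_{2K}<1/9$ after optimal scaling. Weaker conditions are known for a suitably chosen fixed step size. Garg and Khandekar [3] need $\delta_{2K}<1/3$. Xie [4] needs $\delta_{2K}$ below about $0.357$ for IHT, and below about $0.378$ for Hard Thresholding Pursuit. Zhao and Luo [5] need $\delta_{3K}<(\sqrt5-1)/2$. Each of these conditions bounds $\rho$. Cartis and Thompson [6] analyze IHT and NIHT for Gaussian matrices through their fixed points, and Beck and Eldar [7] study such points for general cost functions.

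The closest earlier work is that of Jain, Tewari and Dhillon [8]. They replace at most $l$ support elements per iteration and then solve a least squares problem. This succeeds if $1+\delta_{2l}<2(1-\delta_{2K})$, with $O(K/l)$ iterations per halving of the error. In particular, $\delta_{2K}<0.499$ suffices when $\delta_2<0.002$. Axiotis and Sviridenko [9] treat single replacements for general convex costs, under a condition that here reads $\beta_2^2<2\alpha^2$. Leibovitz and Giryes [10] obtain $\delta_{2K}\le0.445$ for another replacement method.

We take from [8] the idea that a small change of support involves only upper constants of small order.

## III. EXTENDED LINE SEARCH AND PARTIAL UPDATES

The normalized step can be as short as about $\beta^{-2}$, and such a step may be unable to remove a wrong index from the support. We describe two ways to use steps as long as $\beta_2^{-2}$ safely. In both, $\Gamma$ is any set of $K$ indices containing the support of $\mathbf z$.

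### A. Extended Line Search

The first variant, NIHT-L, keeps the iteration (3). It also tries the step sizes at which $1,2,4,\dots$ indices are first exchanged. For each power of two $j\le K$, it does the following.

- Let $I_j$ index the $j$ largest values $|g_i|$ outside $\Gamma$, and let $s_j$ be the smallest of these values.
- Let $\nu_j$ be the smallest $\nu\ge0$ such that $|z_i+\nu g_i|\le\nu s_j$ for at least $j$ indices $i\in\Gamma$. Skip $j$ if there is no such $\nu$.
- Let $O_j$ index the $j$ smallest values $|z_i+\nu_jg_i|$ in $\Gamma$, and form the candidate $(\mathbf z+\nu_j\mathbf g)_{(\Gamma\setminus O_j)\cup I_j}$.

The next iterate is a vector of least cost among these candidates and the result of the normalized step.

By continuity, the $j$th smallest value $|z_i+\nu_jg_i|$ in $\Gamma$ equals $\nu_js_j$. Each candidate is therefore $H_K(\mathbf z+\nu_j\mathbf g)$ with a particular resolution of ties. Each inequality in the second line defines an interval of values $\nu$, so $\nu_j$ is found by sorting. An iteration needs at most $1+\log_2K$ extra applications of $\mathbf\Phi$. No restricted isometry constant has to be known.

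### B. Partial Updates

The second variant, NIHT-P, makes a long proposal and accepts a part of it.

- Form (3) with $\mu=\beta_2^{-2}$, and let $T$ be the set of $K$ indices kept by $H_K$.
- Pair the indices of $\Gamma\setminus T$ arbitrarily with those of $T\setminus\Gamma$, and regard each index of $\Gamma\cap T$ as a group by itself. Write $\mathbf d=\sum_{k=1}^K\mathbf d_k$ according to these $K$ groups.
- Find $p\in[0,1]$ minimizing the quadratic
$$F(p)=f(\mathbf z+p\mathbf d)+p(1-p)\beta_2^2\|\mathbf d\|^2. \tag{5}$$
- Set $t_1=\dots=t_K=p$. For $k=1,\dots,K$ in turn, change $t_k$ to 0 or 1, whichever gives the smaller value of $f(\mathbf z+\sum_it_i\mathbf d_i)$.

The resulting vector has at most one nonzero entry per group, so it is $K$-sparse. The next iterate is this vector or the result of the normalized step, whichever has lower cost. Given the columns of $\mathbf\Phi$, the rounding takes $O(KM)$ operations.

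The function (5) bounds the expected cost when each $\mathbf d_k$ is accepted independently with probability $p$. Such estimates are familiar from parallel coordinate descent [11], and the rounding is a form of the method of conditional expectations.

### C. Theoretical Properties

Both variants are unaffected by a common rescaling of $\mathbf\Phi$ and $\mathbf y$. Neither ever increases the cost, whatever the matrix. To state the recovery result, define

$$C(\mu)=\frac{\alpha^{-2}+\beta^{-2}}{2\mu-\alpha^{-2}+\beta^{-2}},\qquad E=\min_{\|\mathbf z\|_0\le K}\|\mathbf y-\mathbf{\Phi z}\|.$$

*Theorem 2:* Let $0<\theta<1$, and consider any of the following cases.

(a) The algorithm is NIHT-L and $\Theta_1<2$. For any $l$ with $\Theta_l<2$, put
$$C=C(\beta_{2l}^{-2}),\qquad q=\frac{l}{\kappa K\rho^2}\left(\frac\theta{15C}\right)^4.$$

(b) The algorithm is NIHT-P and $\Theta_1<2$. Put
$$C=C(\beta_2^{-2}),\qquad q=\frac1{\rho^2}\left(\frac\theta{6C}\right)^4.$$

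(c) The algorithm is NIHT, NIHT-L or NIHT-P, and $\rho-1<2/\kappa$. Put
$$C=\frac{\rho+1}{1+2/\kappa-\rho},\qquad q=\frac{\theta^2}{\kappa\rho C^2}.$$

If the normalized step size is never shrunk, $\kappa$ may be replaced by 1 throughout.

Then, for every $\mathbf y$, every $K$-sparse $\mathbf x^0$ and every $n$,

$$\|\mathbf y-\mathbf{\Phi x}^n\|\le\max\left\{(1-q)^{n/2}\|\mathbf y-\mathbf{\Phi x}^0\|,\ \frac{CE}{1-\theta}\right\}. \tag{6}$$

In particular, $\lim_n\|\mathbf y-\mathbf{\Phi x}^n\|\le CE$. For the model (1) with arbitrary $\mathbf x$, taking $\mathbf x^0=\mathbf 0$ and $\theta=1/2$ gives

$$\|\mathbf x-\mathbf x^n\|\le\sqrt\rho\,(1-q)^{n/2}\|\mathbf x^K\|+\bigl(1+(2C+1)\sqrt\rho\bigr)\tilde\epsilon_K. \tag{7}$$

Finally, if $\gamma_{2K}<1/8$ and $\mathbf x^0=\mathbf 0$, all three algorithms satisfy $\|\mathbf x-\mathbf x^n\|\le2^{-n}\|\mathbf x^K\|+4\tilde\epsilon_K$.

The proof is in Appendix A.

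For the converse, call a move from $\mathbf z$ to a $K$-sparse vector $\mathbf z'$ a *descent step* if $f(\mathbf z')\le f(\mathbf z)$ and there is a proposal (3) such that $z_i'\in\{z_i,\tilde z_i\}$ for all $i$. The step size $\mu\ge0$ and the resolution of ties are arbitrary, and may even depend on the unknown signal. A *descent sequence* starts at zero, takes one normalized step, and continues with descent steps.

*Theorem 3:* Let $0<a<b_2\le b$ and $\Theta_*=b_2(1/a-1/b)$. Call a matrix admissible if $M<N$, $\alpha_{2K}^2\ge a$, $\beta_2^2\le b_2$ and $\beta_{2K}^2\le b$.

(a) Suppose $\Theta_*>2$. For all large $K$, there are an admissible $\mathbf\Phi$ and a $K$-sparse $\mathbf x$ such that, with $\mathbf y=\mathbf{\Phi x}$, every descent sequence has $f(\mathbf x^n)=f(\mathbf x^1)>0$ for all $n\ge1$.

(b) Suppose $\Theta_*\le2$ and $b_2\le(a+b)/2$. Let
$$0<C'<\frac{b_2(1/a+1/b)}{2-\Theta_*},$$
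where the right side is infinite if $\Theta_*=2$. For all large odd $K$, there are an admissible $\mathbf\Phi$ and a vector $\mathbf y$ such that every descent sequence has $\|\mathbf y-\mathbf{\Phi x}^n\|>C'E$ for all $n$.

In these examples, NIHT, NIHT-L and NIHT-P, started at zero, all generate descent sequences.

The proof is in Appendix B. Part (a) shows that the condition $\Theta_1<2$ is sharp along its whole boundary. Part (b) shows that the constant $C(\beta_2^{-2})$ is optimal when $\beta_2^2\le(\alpha^2+\beta^2)/2$.

### D. Discussion of the Condition

Since $\Theta_1=\beta_2^2/\alpha^2-\beta_2^2/\beta^2$, our condition is strictly weaker than those of [8] and [9], and no least squares problem is solved. It holds whenever $\beta_2^2\le2\alpha^2$, however large $\beta$ is. Even without information on $\beta$, the number of iterations per halving is polynomial in $K$ for fixed $\Theta_1<2$. Indeed, $\beta^2\le K\beta_2^2$ gives $\rho<3K$, and $C(\beta_2^{-2})\le(2+\Theta_1)/(2-\Theta_1)$.

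In terms of symmetric constants, $\Theta_1<2$ follows from

$$\delta_{2K}^2+(1+\delta_2)\,\delta_{2K}<1. \tag{8}$$

This always holds if $\delta_{2K}<1/2$. Under the assumption $\delta_2<0.002$ of [8], it raises $0.499$ to $0.617$. As $\delta_2\to0$, it gives the constant $(\sqrt5-1)/2$ of [5] at order $2K$ instead of $3K$. The value $1/2$ is also known as the threshold for spurious local minima in rank-one matrix recovery [12].

For the unmodified algorithm, Theorem 2(c) replaces $\gamma_{2K}<1/4$ by $\gamma_{2K}<2$ if the step size is never shrunk. It also covers runs that shrink the step size with $\kappa\ge4/3$, for which the hypothesis of Theorem 1 cannot hold. The halving rule used in the experiments of [1] is such a case.

These results have limits. Theorem 3 with $b_2=b$ shows that Theorem 2(c) is sharp as $\kappa\to1$, but we do not claim this for fixed $\kappa$. The rates $q$ are not optimized. Theorem 3 says nothing about other kinds of algorithm. For example, $\ell_1$ minimization succeeds whenever $\delta_{2K}<1/\sqrt2$ [13].

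## IV. EXAMPLES

The two results of this section are proved in Appendix C.

### A. Comparison with the Unmodified Algorithms

The condition $\Theta_1<2$ cannot be reached by a better analysis of fixed step sizes or of NIHT.

*Proposition 4:* For each $K\ge200$ there is a matrix with $M<N$ and $\Theta_1<1.3$ that has the following property. For every fixed $\mu>0$, iteration (3) started at zero fails to converge to some $K$-sparse vector observed without noise. The same is true of NIHT.

For this matrix, NIHT-L and NIHT-P recover every $K$-sparse vector.

### B. Heavy-Tailed Measurements

*Corollary 5:* Let the rows of $\sqrt M\,\mathbf\Phi$ be independent copies of a random vector $\mathbf a$ with $\mathbb E\,\mathbf{aa}^T=\mathbf I$. Assume that $\mathbb E\langle\mathbf a,\mathbf v\rangle^4\le B_1^4\|\mathbf v\|^4$ for all $\mathbf v$ and that $\mathbb E|a_i|^r\le B_2^r$ for all $i$, where $r\ge4$ and $B_1,B_2>1$. There is a constant $c_0$, depending only on $B_1$, such that the following holds. If $0<\omega<1$ and

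$$M\ge c_0\max\left\{K\log(eN/K),\ r^2B_2^4(N^2/\omega)^{4/r}\right\},$$

then $\Theta_1\le5/3$ with probability at least $1-\omega$. On this event, NIHT-L and NIHT-P recover all $K$-sparse vectors.

For independent symmetric exponential entries, taking $r$ of order $\log N$ shows that of the order of $\max\{K\log(eN/K),\log^6N\}$ measurements suffice. A bounded upper constant $\beta_{2K}$ requires of the order of $K\log^2(eN/K)$ measurements for this ensemble [14]. Recovery in this regime is known for $\ell_1$ minimization [15] and for a form of IHT that uses the signs of the residual [16]. Corollary 5 obtains it for the ordinary iteration (3) with a line search.

## V. CONCLUSION

Step-size rules for hard thresholding that never increase the cost have a sharp recovery condition, $\beta_2^2(\alpha_{2K}^{-2}-\beta_{2K}^{-2})<2$. A short extension of the normalized line search attains it without knowledge of these constants. Partial updates attain it at a rate that depends on these constants alone. The exact condition for the original shrinking rule with fixed $\kappa$ remains open, as does the possible gain from steps that increase the cost.

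## APPENDIX A
## PROOF OF THEOREM 2

Fix a $K$-sparse $\mathbf z$, with $\mathbf g$ and $\Gamma$ as above. Put

$$m=\frac{\alpha^{-2}+\beta^{-2}}2,\qquad R=\frac{\alpha^{-2}-\beta^{-2}}2,\qquad\mu_0=\frac1{\kappa\beta^2},\qquad\eta=\|\mathbf g_\Gamma\|.$$

Then $C(\mu)=m/(\mu-R)$, and $\Theta_l<2$ means $\beta_{2l}^{-2}>R$. We write $\Delta$ for the decrease of $f$ in one iteration from $\mathbf z$. For any $\mathbf d$,

$$f(\mathbf z)-f(\mathbf z+\mathbf d)=2\langle\mathbf g,\mathbf d\rangle-\|\mathbf{\Phi d}\|^2.$$

The decrease predicted by the surrogate function of [1] is

$$Q(\mu)=\max_{\|\mathbf z+\mathbf d\|_0\le K}\left\{2\langle\mathbf g,\mathbf d\rangle-\|\mathbf d\|^2/\mu\right\}.$$

This is nondecreasing in $\mu$. Completing the square shows that the proposal (3) attains the maximum, and that

$$Q(\mu)=\max_{|T|=K}\left\{\mu\|\mathbf g_{\Gamma\cup T}\|^2-\|(\mathbf z+\mu\mathbf g)_{\Gamma\setminus T}\|^2/\mu\right\}. \tag{9}$$

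The set kept by $H_K$ is a maximizer in (9). The choice $T=\Gamma$ gives $Q(\mu)\ge\mu\eta^2$.

The first lemma shows that $Q(\mu)$ is large unless $\mathbf z$ is nearly optimal. It does not require the surrogate to majorize the cost.

*Lemma 6:* If $R<\mu\le\alpha^{-2}$, then

$$\|\mathbf y-\mathbf{\Phi z}\|\le C(\mu)\left(E+\frac\chi\alpha\sqrt{\frac{Q(\mu)}\mu}\right),$$

where $\chi=1$ if $\mu\le m$ and $\chi=3$ otherwise.

*Proof:* Let $\mathbf x^\star$ solve (2), and let $S$ be a set of $K$ indices containing its support. Put

$$U=\Gamma\cup S,\qquad A=\Gamma\setminus S,\qquad B=S\setminus\Gamma,\qquad\mathbf v=\mathbf z+\mu\mathbf g.$$

Let $\mathbf\Phi_U$ consist of the columns indexed by $U$, and let $\mathbf P$ be the orthogonal projector onto its range. Put $\mathbf W=(\mathbf\Phi_U^T\mathbf\Phi_U)^{-1}$ and $\|\mathbf h\|_W^2=\mathbf h^T\mathbf{Wh}$. The eigenvalues of $\mathbf W$ lie in $[m-R,m+R]=[\beta^{-2},\alpha^{-2}]$.

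Let $\mathbf r=\mathbf y-\mathbf{\Phi z}$, $\mathbf r^\star=\mathbf y-\mathbf{\Phi x}^\star$ and $\boldsymbol\xi=\mathbf\Phi_U^T\mathbf r^\star$. Then

$$\|\mathbf{Pr}\|=\|\mathbf g_U\|_W,\qquad\|\mathbf{Pr}^\star\|=\|\boldsymbol\xi\|_W,\qquad(\mathbf z-\mathbf x^\star)_U=\mathbf W(\boldsymbol\xi-\mathbf g_U). \tag{10}$$

Put $\tau=\min\{\|\mathbf g_B\|,\|\mathbf v_A\|/\mu\}$. Using $T=\Gamma$ and $T=S$ in (9), we obtain

$$Q(\mu)/\mu\ge\eta^2+\|\mathbf g_B\|^2-\tau^2\ge\eta^2+(\|\mathbf g_B\|-\tau)^2. \tag{11}$$

We claim that

$$\|\mathbf{Pr}\|\le C(\mu)\left(\|\mathbf{Pr}^\star\|+\frac\chi\alpha\sqrt{Q(\mu)/\mu}\right). \tag{12}$$

Note that $C(\mu)\ge1$. If $\tau=0$, then (11) gives $\|\mathbf g_U\|^2\le Q(\mu)/\mu$, and (12) follows.

If $\tau>0$, define $\mathbf u=\mathbf v_A/\|\mathbf v_A\|$ and $\mathbf w=\mathbf g_B/\|\mathbf g_B\|$. These are orthonormal. Write $\mathbf g_U=\tau\mathbf w+\mathbf h$, so that $\|\mathbf h\|^2\le Q(\mu)/\mu$ by (11). Since $\mathbf x^\star$ vanishes on $A$, (10) gives

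$$\mu\tau\le\|\mathbf v_A\|=\langle\mathbf u,\mathbf z+\mu\mathbf g\rangle=\mathbf u^T\mathbf W\boldsymbol\xi-\tau\,\mathbf u^T\mathbf{Ww}-\mathbf u^T(\mathbf W-\mu\mathbf I)\mathbf h.$$

With $s=|\mathbf u^T\mathbf{Ww}|$, it follows that

$$(\mu-s)\tau\le\|\mathbf u\|_W\|\mathbf{Pr}^\star\|+(R+|m-\mu|)\|\mathbf h\|. \tag{13}$$

Orthonormality gives $s=|\mathbf u^T(\mathbf W-m\mathbf I)\mathbf w|\le R$, and also

$$\|\mathbf u\|_W\|\mathbf w\|_W+s\le\max_\pm\tfrac12\|\mathbf u\pm\mathbf w\|_W^2\le\alpha^{-2}.$$

As $\mu\le\alpha^{-2}$, we deduce

$$\frac{\|\mathbf u\|_W\|\mathbf w\|_W}{\mu-s}\le\frac{\alpha^{-2}-s}{\mu-s}\le\frac{\alpha^{-2}-R}{\mu-R}=C(\mu).$$

Multiply (13) by $\|\mathbf w\|_W/(\mu-s)$ and use $\|\cdot\|_W\le\|\cdot\|/\alpha$. This yields

$$\|\mathbf{Pr}\|\le\tau\|\mathbf w\|_W+\|\mathbf h\|_W\le C(\mu)\|\mathbf{Pr}^\star\|+\frac{\mu+|m-\mu|}{\mu-R}\,\frac{\|\mathbf h\|}\alpha.$$

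Since $\mu\le2m$, we have $\mu+|m-\mu|\le\chi m$, which proves (12).

Finally, $(\mathbf I-\mathbf P)\mathbf r=(\mathbf I-\mathbf P)\mathbf r^\star$. The triangle inequality in $\mathbb R^2$ and (12) give

$$\|\mathbf r\|\le\sqrt{C(\mu)^2\|\mathbf{Pr}^\star\|^2+\|(\mathbf I-\mathbf P)\mathbf r^\star\|^2}+C(\mu)\frac\chi\alpha\sqrt{Q(\mu)/\mu}.$$

The first term is at most $C(\mu)E$. ∎

The next three lemmas compare the actual decrease with $Q$.

*Lemma 7:* All three algorithms satisfy $\Delta\ge Q(\mu_0)\ge\mu_0\eta^2$. If the step size is not shrunk, this holds with $\kappa=1$.

*Proof:* It suffices to treat the normalized step. Its initial step size is at least $\beta^{-2}$. A rejected step size exceeds $(1-c)\beta^{-2}$, because $\mathbf d$ is $2K$-sparse. Hence the accepted step size satisfies $\mu\ge\mu_0$, as observed in [1].

The accepted step also satisfies $\mu\|\mathbf{\Phi d}\|^2\le\|\mathbf d\|^2$. Either this was tested, or $\mathbf d=\mu\mathbf g_\Lambda$ and equality holds. Thus $\Delta\ge Q(\mu)\ge Q(\mu_0)$. ∎

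*Lemma 8:* Let $1\le l\le K$, $0<\varepsilon<1$ and $\mu=(1-\varepsilon)\beta_{2l}^{-2}$. Then NIHT-L satisfies

$$\Delta\ge\frac{l\,\varepsilon^2\mu_0}{73K\rho}\cdot\frac{Q(\mu)}\mu.$$

*Proof:* Let $T$ be the set kept by $H_K(\mathbf z+\mu\mathbf g)$, and put $J=|T\setminus\Gamma|$. If $J=0$, then $Q(\mu)=\mu\eta^2$ and Lemma 7 gives the claim.

Otherwise, let $j$ be the largest power of two with $j\le\min\{J,l\}$. The $J$ entries of $\mathbf z+\mu\mathbf g$ in $\Gamma\setminus T$ are no larger in magnitude than any entry in $T\setminus\Gamma$, so they are at most $\mu s_j$. Hence $\nu=\nu_j$ exists and $\nu\le\mu$.

Write $I=I_j$, $O=O_j$ and $\zeta=\|\mathbf g_I\|$. Since $I$ holds the $j$ largest entries of $\mathbf g$ outside $\Gamma$, we have $\|\mathbf g_{T\setminus\Gamma}\|^2\le(J/j)\zeta^2$. Moreover, $J/j\le2K/l$. Together with (9) and the definition of $O$, this gives

$$\frac{Q(\mu)}\mu\le\eta^2+\frac{2K}l\zeta^2,\qquad\|(\mathbf z+\nu\mathbf g)_O\|\le\nu\zeta. \tag{14}$$

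Put $L=\beta/\beta_{2l}$, so that $1\le L^2\le\rho$. We show that

$$\Delta\ge\frac{\mu_0\varepsilon^2\zeta^2}{36L^2}. \tag{15}$$

Case 1: $L\eta>\varepsilon\zeta/6$. Then (15) follows from $\Delta\ge\mu_0\eta^2$.

Case 2: $\nu\le\mu_0/2$. By (14) and the Cauchy–Schwarz inequality,

$$\|(\mathbf z+\mu_0\mathbf g)_O\|^2\le\bigl(\nu\zeta+(\mu_0-\nu)\eta\bigr)^2\le\mu_0\bigl(\nu\zeta^2+(\mu_0-\nu)\eta^2\bigr).$$

Using the set $(\Gamma\setminus O)\cup I$ in (9), we get $\Delta\ge Q(\mu_0)\ge(\mu_0-\nu)\zeta^2\ge\mu_0\zeta^2/2$.

Case 3: $L\eta\le\varepsilon\zeta/6$ and $\nu>\mu_0/2$. The $j$th candidate is $\mathbf z+\mathbf d$, where

$$\mathbf d=\nu\mathbf g_\Gamma+\mathbf d',\qquad\mathbf d'=\nu\mathbf g_I-(\mathbf z+\nu\mathbf g)_O.$$

The vector $\mathbf d'$ is $2l$-sparse and has norm at most $\sqrt2\,\nu\zeta$. Therefore

$$\|\mathbf{\Phi d}\|\le\nu\beta\eta+\sqrt2\,\nu\beta_{2l}\zeta\le\sqrt2\,\nu\beta_{2l}\zeta\,(1+\varepsilon/8).$$

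Also, $\langle\mathbf g,\mathbf d\rangle\ge\nu\zeta^2-\nu\eta\zeta\ge\nu\zeta^2(1-\varepsilon/6)$. We have $\nu\beta_{2l}^2\le1-\varepsilon$ and $(1-\varepsilon)(1+\varepsilon/8)^2\le1-3\varepsilon/4$. Hence

$$\Delta\ge2\nu\zeta^2\left(\frac{3\varepsilon}4-\frac\varepsilon6\right)\ge\frac{\mu_0\varepsilon\zeta^2}2.$$

This proves (15) in all cases. Inserting (15) and $\eta^2\le\Delta/\mu_0$ into (14) gives

$$\frac{Q(\mu)}\mu\le\left(1+\frac{72K\rho}{l\varepsilon^2}\right)\frac\Delta{\mu_0},$$

and the lemma follows. ∎

*Lemma 9:* Let $\mu=\beta_2^{-2}$ and $f(\mathbf z)>0$. Then NIHT-P satisfies

$$\Delta\ge\frac{Q(\mu)^2}{16\mu^2\beta^4f(\mathbf z)}.$$

*Proof:* Let $\mathbf r'$ be the residual just before $t_k$ is rounded. The two possible new residuals satisfy

$$p\|\mathbf r'-(1-p)\mathbf{\Phi d}_k\|^2+(1-p)\|\mathbf r'+p\mathbf{\Phi d}_k\|^2=\|\mathbf r'\|^2+p(1-p)\|\mathbf{\Phi d}_k\|^2.$$

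As $\mathbf d_k$ is 2-sparse, the better choice raises the cost by at most $p(1-p)\beta_2^2\|\mathbf d_k\|^2$. The $\mathbf d_k$ have disjoint supports, so the final cost is at most $\min_{[0,1]}F$.

Write $Q=Q(\mu)$. We have

$$0\le Q=2\langle\mathbf g,\mathbf d\rangle-\|\mathbf d\|^2/\mu\le2\beta\sqrt{f(\mathbf z)}\,\|\mathbf d\|-\|\mathbf d\|^2/\mu.$$

This implies $\|\mathbf d\|^2\le4\mu^2\beta^2f(\mathbf z)$ and $Q\le\mu\beta^2f(\mathbf z)$. Expanding (5), for every $t\in[0,1]$,

$$F(t)=f(\mathbf z)-tQ+t^2\bigl(\|\mathbf{\Phi d}\|^2-\|\mathbf d\|^2/\mu\bigr)\le f(\mathbf z)-tQ+4t^2\mu^2\beta^4f(\mathbf z).$$

Take $t=Q/(8\mu^2\beta^4f(\mathbf z))$, which is at most $1/(8\mu\beta^2)\le1$. ∎

We now prove (6). The cost never increases, so it suffices to show that $\Delta\ge qf(\mathbf z)$ whenever

$$CE<(1-\theta)\sqrt{f(\mathbf z)}. \tag{16}$$

In case (a), put $\varepsilon=\frac\theta2(1-\beta_{2l}^2R)$ and $\mu=(1-\varepsilon)\beta_{2l}^{-2}$. Then $\mu-R=(1-\theta/2)(\beta_{2l}^{-2}-R)$, so $C(\mu)=C/(1-\theta/2)$. Also, $\varepsilon=\theta\beta_{2l}^2m/(2C)\ge\theta/(4C)$. Lemma 6 and (16) give

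$$\frac{Q(\mu)}\mu\ge\frac{\theta^2\alpha^2f(\mathbf z)}{36C^2}.$$

Lemma 8 now gives $\Delta\ge qf(\mathbf z)$, because $73\cdot16\cdot36<15^4$.

In case (b), Lemma 6 with $\mu=\beta_2^{-2}$ and (16) give $Q(\mu)/\mu\ge\theta^2\alpha^2f(\mathbf z)/(9C^2)$. Lemma 9 gives the claim, because $16\cdot81=6^4$.

In case (c), $R<\mu_0\le m$ and $C=C(\mu_0)$. Lemmas 6 and 7 give $\Delta\ge\mu_0\alpha^2\theta^2f(\mathbf z)/C^2=qf(\mathbf z)$.

This proves (6). The statement on the limit follows by letting $n\to\infty$ and then $\theta\to0$.

For (7), we use [17, Prop. 3.5], which states that $\|\mathbf{\Phi v}\|\le\beta_K(\|\mathbf v\|+\|\mathbf v\|_1/\sqrt K)$ for every $\mathbf v$. Put $\tilde E=\|\mathbf y-\mathbf{\Phi x}^K\|$ and $r_n=\|\mathbf y-\mathbf{\Phi x}^n\|$. Then

$$E\le\tilde E\le\beta\tilde\epsilon_K,\qquad r_0\le\beta\|\mathbf x^K\|+\tilde E,\qquad\|\mathbf x-\mathbf x^n\|\le\tilde\epsilon_K+\frac{r_n+\tilde E}\alpha. \tag{17}$$

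By (6), $r_n\le(1-q)^{n/2}\beta\|\mathbf x^K\|+2C\tilde E$, and (7) follows.

Finally, let $\gamma_{2K}<1/8$. Then $\rho<9/8$ and $\kappa\rho<8/7$, with $\kappa=1$ if the step size is never shrunk. As in [3], use $\mathbf d=\mathbf x^K-\mathbf x^n$ in the definition of $Q(\mu_0)$. Lemma 7 gives

$$r_{n+1}^2\le\tilde E^2+(\kappa\rho-1)\|\mathbf{\Phi d}\|^2\le\tilde E^2+(r_n+\tilde E)^2/7.$$

Thus $r_{n+1}\le r_n/\sqrt7+\sqrt{8/7}\,\tilde E$, and so $r_n\le7^{-n/2}\beta\|\mathbf x^K\|+1.72\tilde E$. By (17), the last claim of the theorem holds for $n\ge1$. It is trivial for $n=0$. ∎

## APPENDIX B
## PROOF OF THEOREM 3

Call a nonempty finite set $\mathcal T$ a *trap* at sparsity $s$ if the following hold.

1. Each element has exactly $s$ nonzero entries and minimizes the cost on its support.
2. All elements have the same cost.
3. Every descent step at sparsity $s$ that starts in $\mathcal T$ ends in $\mathcal T$.

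One additional coordinate makes the first normalized step land in a given trap. Below, $\mathbf J$ denotes a matrix of ones and $\mathbf 1_T$ the indicator vector of $T$.

*Lemma 10:* Let $\mathbf\Phi'$ be a square matrix with $\alpha_{2K}^2>a$, $\beta_2^2<b_2$ and $\beta_{2K}^2<b$. Suppose that $(\mathbf\Phi',\mathbf y')$ has a trap $\mathcal T$ at sparsity $K-1$, with cost $f_{\mathcal T}$. Then there are an admissible $\mathbf\Phi$ and a vector $\mathbf y$ such that

$$E\le\min_{\|\mathbf w\|_0\le K-1}\|\mathbf y'-\mathbf\Phi'\mathbf w\|$$

and every descent sequence has cost $f_{\mathcal T}$ for all $n\ge1$. The three algorithms, started at zero, generate descent sequences.

*Proof:* Fix $\bar{\mathbf z}\in\mathcal T$ and $\lambda\in(a,b_2)$, and put $\mathbf h=\lambda\bar{\mathbf z}-\mathbf\Phi'^T\mathbf y'$. For large $Y$, define

$$\mathbf\Phi=\begin{pmatrix}\mathbf\Phi'&\mathbf 0\\\mathbf h^T/Y&\sigma\end{pmatrix},\qquad\mathbf y=\begin{pmatrix}\mathbf y'\\Y\end{pmatrix},\qquad\sigma=\sqrt{\lambda\left(1-\mathbf h^T\bar{\mathbf z}/Y^2\right)}.$$

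As $Y\to\infty$, this matrix tends to the direct sum of $\mathbf\Phi'$ and $\sqrt\lambda$. It therefore satisfies the three bounds for large $Y$.

Define the lift of a vector $\mathbf w$ by $\ell(\mathbf w)=(\mathbf w,\,(Y-\mathbf h^T\mathbf w/Y)/\sigma)$. Its residual is $(\mathbf y'-\mathbf\Phi'\mathbf w,\,0)$, which proves the bound on $E$. The gradient at $\ell(\mathbf w)$ is the original gradient followed by a zero. Hence the lift of each element of $\mathcal T$ is the unique minimizer of the cost on its support.

Direct computation gives $\mathbf\Phi^T\mathbf y=\lambda\ell(\bar{\mathbf z})$, which is $K$-sparse. The first normalized step minimizes the cost along this vector, so $\mathbf x^1=\ell(\bar{\mathbf z})$. The other first candidates of NIHT-L and NIHT-P are supported within the support of $\ell(\bar{\mathbf z})$. These algorithms thus have the same first iterate, and their later steps are descent steps by construction.

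Now consider a descent step from $\ell(\mathbf w)$, where $\mathbf w\in\mathcal T$. Let $w_0$ be the last entry of $\ell(\mathbf w)$. It tends to infinity with $Y$.

Case 1: The proposal keeps the last index. Then the last entry is unchanged. The other coordinates make a step of the original problem at sparsity $K-1$, to some $\mathbf w'$. The original cost of $\mathbf w'$ is at most the new full cost, which is at most $f_{\mathcal T}$. So $\mathbf w'\in\mathcal T$, both costs equal $f_{\mathcal T}$, and the new iterate is $\ell(\mathbf w')$.

Case 2: The proposal drops the last index. Then all its nonzero entries have magnitude at least $w_0$. Accepting any new index would change the residual by a vector of norm at least $\sqrt a\,w_0$. For large $Y$ this exceeds $2\sqrt{f_{\mathcal T}}$, and the cost would increase. So the new iterate is supported within the support of $\ell(\mathbf w)$, and it must equal $\ell(\mathbf w)$.

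It remains to arrange $M<N$. Take the direct sum of $\mathbf\Phi$ with a $d\times(d+1)$ matrix whose Gram matrix is $\lambda(\mathbf I-\mathbf J/(d+1))$, and pad $\mathbf y$ with zeros. The squared restricted singular values of the new block lie in $[\lambda(1-2K/(d+1)),\lambda]$, so the bounds persist for large $d$. The new coordinates are zero in all iterates. ∎

By rescaling, we may assume that $a=1-\delta_0$ and $b=1+\delta_0$. Then $\Theta_*=2b_2\delta_0/(1-\delta_0^2)$.

*Part (a).* From $\Theta_*>2$ and $b_2\le b$ we get $\delta_0>1/2$. Choose $\delta\in(1/2,\delta_0)$ with $b_2\delta>1-\delta^2$, and then $\lambda$ with

$$\frac{1-\delta^2}\delta<\lambda<\min\{b_2,\ 2(1-\delta^2)\}. \tag{18}$$

This implies $|1-\lambda|<\delta$. Let $k=K-1$. Take disjoint index sets $D$ and $S$ of sizes $2k$ and $k$, and define, in the corresponding block form,

$$\mathbf G=\lambda\mathbf I+\frac1k\begin{pmatrix}(1-\lambda)\mathbf J&\delta\mathbf J\\\delta\mathbf J&(1-\lambda)\mathbf J\end{pmatrix}.$$

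The eigenvalues of $\mathbf G$ are $\lambda$ and those of $\begin{pmatrix}2-\lambda&\sqrt2\delta\\\sqrt2\delta&1\end{pmatrix}$. They are positive by (18). Put $\mathbf\Phi'=\mathbf G^{1/2}$.

Consider a principal submatrix of $\mathbf G$ with $uk$ indices in $D$ and $vk$ indices in $S$, and put $t=(u+v)/2$. Each of its eigenvalues is $\lambda$ or one of

$$\lambda+(1-\lambda)t\pm\sqrt{(1-\lambda)^2(u-v)^2/4+\delta^2uv}.$$

The square root is at most $\delta t$, so all eigenvalues lie in

$$[\lambda-t(\lambda-1+\delta),\ \lambda+t(1+\delta-\lambda)].$$

For at most $2K$ indices, $t\le1+1/k$, so the eigenvalues lie in $[1-\delta-O(1/k),\,1+\delta+O(1/k)]$. For two indices, they are $\lambda+O(1/k)$. The strict bounds of Lemma 10 therefore hold for large $k$.

Let $\mathbf y'=\mathbf\Phi'\mathbf 1_S$ and $\mathcal T=\{\delta\mathbf 1_T:T\subset D,\ |T|=k\}$. At $\delta\mathbf 1_T$, the cost is $k(1-\delta^2)$, and $\mathbf g=\mathbf G(\mathbf 1_S-\delta\mathbf 1_T)$ has entries

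$$g_i=\begin{cases}0,&i\in T,\\\lambda\delta,&i\in D\setminus T,\\1-\delta^2,&i\in S.\end{cases}$$

Thus $\mathcal T$ is exactly the set of minimizers of the cost among $k$-sparse vectors supported in $D$. By (18), the $k$ entries of $\mathbf g$ in $D\setminus T$ exceed all entries in $S$. Every proposal is therefore supported in $D$, and every descent step ends in $\mathcal T$. Lemma 10 now gives an example with $E=0$, which proves (a).

*Part (b).* Here $b_2\le1$. Choose $0<\delta<\delta_0$, $a<\lambda<b_2$ and $t'>t>1/\lambda$. Since $\Theta_*\le2$, we have $t'>\delta/(1-\delta^2)$. Let $K=2k+1$, and take three index sets $S_1,S_2,S_3$ of size $k$. Put

$$\mathbf G=\lambda\mathbf I+\frac1k\begin{pmatrix}(1-\lambda)\mathbf J&\mathbf 0&\delta\mathbf J\\\mathbf 0&(1-\lambda)\mathbf J&\mathbf 0\\\delta\mathbf J&\mathbf 0&(1-\lambda)\mathbf J\end{pmatrix},\qquad\mathbf\Phi'=\mathbf G^{1/2}.$$

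The eigenvalues of $\mathbf G$ are $\lambda$, $1$ and $1\pm\delta$, and $\beta_2^2=\lambda+O(1/k)$. The strict bounds of Lemma 10 again hold for large $k$. Define

$$\bar{\mathbf z}=t'\mathbf 1_{S_1}+t\mathbf 1_{S_2},\qquad\mathbf y'=\mathbf\Phi'\left(\bar{\mathbf z}+\frac{\mathbf 1_{S_3}-\delta\mathbf 1_{S_1}}{1-\delta^2}\right).$$

At $\bar{\mathbf z}$, we have $\mathbf g=\mathbf 1_{S_3}$ and the cost is $k/(1-\delta^2)$.

Consider a step from $\bar{\mathbf z}$ at sparsity $2k$. If $\mu<t$, the proposal is $\bar{\mathbf z}$. If $\mu\ge t$, the proposal keeps $S_1$. The step then deletes $i$ entries of $S_2$ and inserts $j\le i$ entries of value $\mu$ in $S_3$. The submatrix of $\mathbf G$ on $S_2\cup S_3$ has eigenvalues at least $\lambda$, so the cost increases by at least

$$-2\mu j+\lambda(it^2+j\mu^2)\ge2\mu j(\lambda t-1)+\lambda(i-j)t^2.$$

This is positive unless $i=j=0$. Hence $\{\bar{\mathbf z}\}$ is a trap.

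The squared distance from $\mathbf\Phi'\mathbf 1_{S_1}$ to the line spanned by $\mathbf\Phi'\mathbf 1_{S_3}$ is $k(1-\delta^2)$. Some vector supported on $S_2\cup S_3$ therefore has cost

$$k(1-\delta^2)\left(t'-\frac\delta{1-\delta^2}\right)^2.$$

The ratio of the two residual norms is $1/((1-\delta^2)t'-\delta)$. As $\delta\to\delta_0$, $\lambda\to b_2$ and $t'\to1/b_2$, it tends to

$$\frac{b_2}{1-\delta_0^2-b_2\delta_0}=\frac{b_2(1/a+1/b)}{2-\Theta_*}.$$

Fix the parameters so that the ratio exceeds $C'$, and apply Lemma 10. ∎

## APPENDIX C
## PROOFS FOR SECTION IV

*Proof of Proposition 4:* Let $0<\varepsilon\le0.1$. Let $\mathbf\Phi^T\mathbf\Phi$ be the direct sum of $0.9\,\mathbf I+0.1\,\mathbf J$, of size $K-2$, and

$$\begin{pmatrix}1&0&-\varepsilon\\0&1&0.1\\-\varepsilon&0.1&1\end{pmatrix}.$$

Then $\beta_2^2=1.1$ and $\alpha^2>0.85$, so $\Theta_1<1.3$. Padding as in Lemma 10, with $\lambda=1$, gives $M<N$. We omit the padded coordinates. The all-ones vector $\mathbf 1$ is an eigenvector of the first block, with eigenvalue $b=(K+7)/10>20$.

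If $\mu\ge2/b$, take $\mathbf x=(\mathbf 1,0,0,0)$. Then $\mathbf x^n=(1-(1-\mu b)^n)\mathbf x$, which does not converge.

If $\mu<2/b$, take $\mathbf x=(\tau\mathbf 1,1/\varepsilon,0,1)$, where

$$\tau(1-|1-\mu b|)\ge1. \tag{19}$$

Then $\mathbf\Phi^T\mathbf y=(b\tau\mathbf 1,\mathbf w,0)$ with $\mathbf w=(1/\varepsilon-\varepsilon,\,0.1)$. We claim that

$$\mathbf x^n=\bigl(\tau(1-(1-\mu b)^n)\mathbf 1,\ (1-(1-\mu)^n)\mathbf w,\ 0\bigr). \tag{20}$$

Indeed, a gradient step from (20) produces the first $K$ entries claimed for $\mathbf x^{n+1}$. By (19), each of them is at least $0.1(1-(1-\mu)^{n+1})$. The last entry is $\mu(1-(1-\mu)^n)(0.99-\varepsilon^2)$. It is smaller because $\mu<0.1$, and so it is discarded. This proves (20) by induction, and the last entry of $\mathbf x$ is never found.

For NIHT, put $\mu=2/(1+b)$ and $\tau=\|\mathbf w\|/(b\sqrt{K-2})$. Fix $\varepsilon$ so small that (19) holds for these values. On the first $K$ indices, the vector $\mathbf g$ at (20) is

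$$\bigl(b\tau(1-\mu b)^n\mathbf 1,\ (1-\mu)^n\mathbf w\bigr).$$

Its two parts have equal norms, since $|1-\mu b|=1-\mu$. They are eigenvectors of the Gram matrix on these indices, with eigenvalues $b$ and $1$. By induction, NIHT chooses $\mu=2/(1+b)$ in every iteration, finds the support unchanged, and follows (20). ∎

*Proof of Corollary 5:* Oliveira [18, Th. 3.1] shows that, under the fourth moment assumption, the Gram matrix of any fixed $2K$ columns has smallest eigenvalue at least

$$1-7B_1^2\sqrt{\frac{2K+2\log(2/\omega')}M}$$

with probability at least $1-\omega'$. Take $\omega'=\frac\omega2\binom N{2K}^{-1}$, and note that $\log(1/\omega)\le r^2\omega^{-4/r}$. For $c_0$ large enough, a union bound gives $\alpha^2\ge3/4$ with probability at least $1-\omega/2$.

For $s\ge2$, the centered mean of $M$ independent copies of a random variable $Z$ has $L^s$ norm at most $2s\|Z\|_{L^s}/\sqrt M$ [18, eq. (8)]. Apply this to $Z=a_ia_j$ with $s=r/2$. By Markov's inequality, some entry of $\mathbf\Phi^T\mathbf\Phi-\mathbf I$ exceeds $1/8$ in magnitude with probability at most

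$$N^2\left(64r^2B_2^4/M\right)^{r/4}\le\omega/2.$$

Outside the two exceptional events, $\beta_2^2\le5/4$ and $\Theta_1\le\beta_2^2/\alpha^2\le5/3$. Theorem 2 completes the proof. ∎
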